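# How Many Classes Does the IoBT Misinformation Mean-Field Game Need? Sharp Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the multiclass mean-field game of Abuzainab and Saad, a model of misinformation in the Internet of Battlefield Things (IoBT), can be compressed. The horizon is arbitrary but fixed, the class parameters are bounded, and the costs are uniformly convex in the control. For every population, some reweighted subset of at most $M$ classes has an equilibrium that predicts the full population with error $O(M^{-3})$ and can be exploited by only $O(M^{-6})$. Neither monotonicity nor uniqueness is assumed. Both exponents are optimal against all $M$-class games, provided the parameter set contains an explicit family of sensors with large infection costs. Under the same condition, a forecast of accuracy $\epsilon$ takes $\Theta(\epsilon^{-1/3})$ broadcast bits in the worst case, and a network of $N$ nodes needs $\Theta(N^{1/6})$ classes in the worst case to play an $O(1/N)$-Nash equilibrium in this way. In contrast, when every node always accepts, $M$ classes give an exponentially small error.

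## I. Introduction

The devices in an IoBT differ in their connectivity, in their ability to detect false data, and in the damage done when they are deceived. Abuzainab and Saad [1] capture these differences by a mean-field game with one class for each degree and device type. A fusion center broadcasts the parameters of all classes. Each node then computes a mean-field equilibrium (MFE) and uses it to decide when to accept incoming information. For short horizons, Theorem 1 of [1] gives a mean-square error of order $1/N$ between this game and the $N$-node game.

The broadcast and the work per iteration are linear in the number of classes. In the proof of that theorem, the constant grows and the admissible horizon shrinks with this number. If no two devices are alike, there are $N$ classes.

Several works reduce the number of classes by grouping similar agents. Degree classes are binned in [2] for epidemic equations and in [3] for an epidemic mean-field game. In [4] and [5], static monotone aggregative games are approximated by games with few types, with an error controlled by the differences within each group. Cont and Hu [6] bound the exploitability caused by any partition of a dynamic game and relate the best partition to $K$-means clustering. The closest work is that of Sun et al. [7], who ask how many types a fleet of $N$ vehicles should use. For Lipschitz dependence on a scalar type and a scalar state, they give a Nash error of order $M^{-1}+(M/N)^{1/2}$, which leads to $M\asymp N^{1/3}$.

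However, these are upper bounds for grouping, and the optimal choices in [6] and [7] minimize an upper bound. They leave open what an arbitrary $M$-class game can achieve. We settle this question for the game of [1], with bounded parameters and any fixed horizon:

- Every population can be replaced by $M$ of its classes, reweighted, so that some exact MFE of the small game has forecast error $O(M^{-3})$ and exploitability $O(M^{-6})$ in the original game. Seven continuous parameters may vary between classes, and their number does not affect the exponent.
- If large enough infection costs and targets are admissible (condition (8) below), no $M$-class game does better. The hard nodes differ only in their infection cost. The obstruction is strategic, since the always-accept baseline can be compressed with error $e^{-\Omega(M)}$.
- Under condition (8), the shortest broadcast that yields a forecast of accuracy $\epsilon$ has $\Theta(\epsilon^{-1/3})$ bits in the worst case, over all encodings.
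- In a network of $N$ nodes, the Nash error is $O(M^{-6}+1/N)$, even against deviations that observe every node. Thus order $N^{1/6}$ classes give error $O(1/N)$, and under (8) this many can be necessary.

The models of [4]–[7] differ from this one. We use the fact that the nodes interact through two aggregates, and we let each node respond to the forecast with its own parameters.

Several of our tools are classical. Reweighting by Carathéodory's theorem is standard in cubature [8]. The adaptive partition in Lemma 1 follows Birman and Solomjak [9]. The fixed-point step combines a Lyapunov–Schmidt reduction with the simplicial interpolation used by Kakutani [10]. The exponent three is that of quadratic splines with free knots [11]. The new points are to obtain an exact equilibrium of a small game without any stability assumption, and to show that a few strategic classes cannot imitate the switching times of many.

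Section II recalls the model. Section III treats the mean-field game, Section IV treats the finite network, and Section V concludes. The supporting proofs are in the appendices.

## II. System Model

### A. Epidemic Model

A *class* is a vector $p=(k,\lambda,\delta,\beta^E,\beta^L,\nu,c,Q)$. Its entries are the degree, the injection rate, the inspection delay, the probabilities of accepting false and true information after inspection, the recovery rate, the infection cost, and the target quality of information (QoI). Classes range over the set $\mathcal P$ given by

$$
k\in\{1,\dots,K_{\max}\},\quad \lambda,\delta,\beta^L,\nu\in[0,1],\quad \beta^E\in[0,\bar\beta],\quad c\in[0,\bar c],\quad Q\in[0,\bar Q],
$$

where $\bar\beta<1$. A *population* is a finitely supported probability vector $w$ on $\mathcal P$, where $w_p$ is the fraction of links pointing to class $p$. Any such $w$ is realized by node fractions proportional to $w_p/k_p$.

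A node is susceptible ($S$), exposed ($E$), latent ($L$) or infected ($I$), and it starts in $S$. It is affected by $z=(\Theta,\eta)\in[0,1]^2$, the fractions of links pointing to infected and to susceptible nodes. Put

$$R_p(z)=\lambda+k\Theta,\qquad L_p(z)=(1-\lambda)(1-\Theta)^k.$$

If the node accepts information with probability $a$, its generator $G_p(z,a)$ has the rates

$$
\begin{aligned}
&S\to I:\ aR_p, && S\to E:\ (1-a)R_p, && S\to L:\ (1-a)L_p,\\
&E\to I:\ (1-\delta)\beta^E, && E\to S:\ (1-\delta)(1-\beta^E), && L\to S:\ 1-\delta,\qquad I\to S:\ \nu .
\end{aligned}
$$

These are the rates in the transition diagram and the Hamilton–Jacobi equations of [1]. The total rate out of any state is at most $\ell=K_{\max}+2$.

### B. Cost Functions

We use the QoI shifted by $k+2$, which Appendix A of [1] introduces to obtain strong convexity. Let

$$q^T=k\eta+k+3,\qquad q^M=\lambda k\eta-k\Theta-\lambda+k+2\ \ge 1,$$

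and fix $\kappa\ge0$. The expected QoI is $A_p(z)a+B_p(z)$, where

$$
B_p=\beta^LL_p(q^T-\kappa\delta)+\beta^E\big(q^M-\kappa\delta(1-L_p)\big),\qquad A_p=L_pq^T+q^M-B_p\ \ge\ 1-\bar\beta .
$$

The running cost $v_p(z,a)\in\mathbb R^4$ equals $(A_pa+B_p-Q)^2$ in state $S$, equals $c$ in state $I$, and vanishes in the other states. The horizon is $T$, and there is no terminal cost.

Throughout, $C$ and $b$ are positive constants that depend only on $\mathcal P$, $\kappa$ and $T$. They may change from line to line, and they never depend on the population. Vectors carry the maximum norm. For functions on $[0,T]$, $\|\cdot\|$ is the supremum norm and $\|\cdot\|_q$ is the $L^q$ norm.

## III. IoBT Mean-Field Game with Few Classes

### A. Game Formulation

A *forecast* is a path $\gamma$ in $X=C([0,T];[0,1]^2)$. Given a forecast, or any measurable path in $[0,1]^2$, the value $u=u_p[\gamma]$ solves

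$$
-\dot u=\min_{a\in[0,1]}\{v_p(\gamma,a)+G_p(\gamma,a)u\},\qquad u(T)=0. \tag{1}
$$

Only row $S$ depends on $a$. Up to a term independent of $a$, this row equals $A_p^2(a-\mathsf g_p)^2$, where

$$
\mathsf g_p(u,z)=\frac{Q-B_p}{A_p}+\frac{R_p(u^E-u^I)+L_p(u^L-u^S)}{2A_p^2}. \tag{2}
$$

Write $g_p[\gamma]=\mathsf g_p(u_p[\gamma],\gamma)$. The best response is $\alpha_p[\gamma]=\operatorname{clip}(g_p[\gamma])$, where $\operatorname{clip}(x)=x_+-(x-1)_+$.

Let the row vector $m_p$ start in $S$ and solve $\dot m_p=m_pG_p(\gamma,\alpha_p[\gamma])$. Define

$$
F_p(\gamma)=(m_p^I,m_p^S),\qquad \Phi_w(\gamma)=\sum_pw_pF_p(\gamma).
$$

An *MFE* of $w$ is a fixed point of $\Phi_w$.

If the population $w$ responds to a forecast $\gamma$, the path that actually results is $\hat\gamma=\Psi_w(\gamma)$, where

$$
\dot{\hat m}_p=\hat m_pG_p(\hat\gamma,\alpha_p[\gamma]),\qquad \hat\gamma=\sum_pw_p(\hat m_p^I,\hat m_p^S). \tag{3}
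$$

The map $\Psi_w$ is one backward and one forward sweep of Algorithm 1 of [1].

Let $J_p(a;\zeta)$ be the expected cost of a control $a$ along a path $\zeta$. The regret from planning for $\gamma$ when $\zeta$ occurs is

$$r_p(\gamma,\zeta)=J_p(\alpha_p[\gamma];\zeta)-u_p^S[\zeta](0).$$

The *forecast error* and the *exploitability* of $\gamma$ are

$$
\mathcal E_w(\gamma)=\|\Psi_w(\gamma)-\gamma\|,\qquad \mathcal X_w(\gamma)=\max_{p\in\operatorname{supp}w}r_p\big(\gamma,\Psi_w(\gamma)\big).
$$

We ask how small these can be when $\gamma$ is an MFE of a population with at most $M$ classes.

For $j=2,3$, let $BV^j$ consist of the functions whose $j$th distributional derivative $D^jf$ is a finite measure on $(0,T)$. Its norm is $\|f\|+|D^jf|((0,T))$. We have $BV^3\subset C^{1,1}\subset BV^2$. In each of these spaces, products and compositions with smooth functions send bounded sets to bounded sets.

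**Proposition 1.** *The following hold uniformly in $p$ and $w$.*

1. *For measurable $\gamma,\zeta$ and $q\in\{2,\infty\}$, we have $\|g_p[\gamma]-g_p[\zeta]\|_q\le C\|\gamma-\zeta\|_q$. There is also a constant $C_0$ such that*
$$\Big\|\tfrac{d}{dt}\big(F_p(\gamma)-F_p(\zeta)\big)\Big\|\le C_0\|\gamma-\zeta\|.$$
*In particular, $\Phi_w$ is $C_0T$-Lipschitz.*
2. $b\|\Phi_w(\gamma)-\gamma\|\le\mathcal E_w(\gamma)\le C\|\Phi_w(\gamma)-\gamma\|$.
3. *For measurable $\gamma,\zeta$,*
$$b\|\alpha_p[\gamma]-\alpha_p[\zeta]\|_2^2\le r_p(\gamma,\zeta)\le C\|\gamma-\zeta\|_2^2.$$
4. *$F_p(\gamma)$ is always $\ell$-Lipschitz. A Lipschitz bound on $\gamma$ gives a Lipschitz bound on $\alpha_p[\gamma]$ and $C^{1,1}$ bounds on $u_p[\gamma]$ and $F_p(\gamma)$. A $BV^2$ bound on $\gamma$ gives $BV^3$ bounds on $u_p[\gamma]$ and $F_p(\gamma)$.*

*Proof.* See Appendix A. ∎

By Schauder's theorem, every population has an MFE. Call a forecast *regular* if it equals $\Phi_w^3(\gamma)$ for some $w$ and some $\gamma\in X$. Every MFE is regular. By property 4, regular forecasts are $\ell$-Lipschitz, and both they and their functions $g_p$ are uniformly bounded in $BV^3$.

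### B. Accuracy Achievable with $M$ Classes

**Theorem 1.** *For every population $w$ and every $M\ge1$, there are a population $\tilde w$ supported on at most $M$ classes of $w$ and an MFE $\tilde\gamma$ of $\tilde w$ such that*

$$\mathcal E_w(\tilde\gamma)\le CM^{-3},\qquad \mathcal X_w(\tilde\gamma)\le CM^{-6}.$$

*Proof.* The following lemma compresses a population along one given forecast.

**Lemma 1.** *Let $f_p:[0,T]\to\mathbb R^2$ have $BV^3$ norm at most $K$ for all $p\in\operatorname{supp}w$. For every $n\ge1$, there is a population $w'$ on at most $14n$ classes of $w$ with*

$$\Big\|\sum_p(w'_p-w_p)f_p\Big\|\le CKn^{-3}.$$

*Proof.* See Appendix B. ∎

It is not enough to apply the lemma at an MFE of $w$, because a degenerate equilibrium can disappear under a small change of weights. We therefore choose the weights and the equilibrium together.

*Step 1: reduction to a cube.* Fix an integer $n_0\ge2C_0T$. Let $P$ be piecewise linear interpolation at the points $iT/n_0$. Then $\Xi=P(X)$ is a cube of dimension $d=2(n_0+1)$. For a population $w'$ and $\xi\in\Xi$, consider the equation

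$$
\gamma=\operatorname{clip}\big(\xi+\Phi_{w'}(\gamma)-P\Phi_{w'}(\gamma)\big), \tag{4}
$$

with clip applied to each coordinate. Since $\|f-Pf\|\le(T/n_0)\|\dot f\|$, property 1 shows that the right side is a $\frac12$-contraction on $X$. Its fixed point $\Gamma(w',\xi)$ depends continuously on $\xi$ and on the weights. Put $\gamma_\xi=\Gamma(w,\xi)$. The contraction estimate gives

$$
\|\gamma_\xi-\gamma_{\xi'}\|\le2\|\xi-\xi'\|,\qquad \|\Gamma(w',\xi)-\gamma_\xi\|\le4\|\Phi_{w'}(\gamma_\xi)-\Phi_w(\gamma_\xi)\|. \tag{5}
$$

Elements of $\Xi$ are uniformly bounded in $BV^2$. By (4), the paths $\gamma_\xi$ are uniformly Lipschitz, so $\Phi_w(\gamma_\xi)$ is bounded in $C^{1,1}$. Clipping preserves boundedness in $BV^2$ (Appendix A), so (4) now bounds $\gamma_\xi$ in $BV^2$. Hence $F_p(\gamma_\xi)$ is bounded in $BV^3$, uniformly in $p$ and $\xi$.

*Step 2: a continuous choice of small populations.* By Lemma 1, for each $\xi$ there is a population $w'$ on at most $14n$ classes of $w$ with

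$$\|\Phi_{w'}(\gamma_\xi)-\Phi_w(\gamma_\xi)\|\le\epsilon:=Cn^{-3}.$$

Triangulate $\Xi$ with simplices of diameter at most $\epsilon/(4C_0T)$. Choose such a population at each vertex, and interpolate linearly on each simplex. This defines a continuous map $\xi\mapsto w_\xi$, and each $w_\xi$ has at most $14n(d+1)$ classes. By (5), property 1 and linearity in the weights,

$$
\|\Phi_{w_\xi}(\gamma_\xi)-\Phi_w(\gamma_\xi)\|\le2\epsilon,\qquad \|\Gamma(w_\xi,\xi)-\gamma_\xi\|\le8\epsilon. \tag{6}
$$

*Step 3: an exact equilibrium.* The map $\xi\mapsto P\Phi_{w_\xi}(\Gamma(w_\xi,\xi))$ sends $\Xi$ continuously into itself. By Brouwer's theorem it has a fixed point $\xi$. Put $\tilde w=w_\xi$ and $\tilde\gamma=\Gamma(w_\xi,\xi)$. Equation (4) becomes

$$\tilde\gamma=\operatorname{clip}\big(\Phi_{\tilde w}(\tilde\gamma)\big)=\Phi_{\tilde w}(\tilde\gamma),$$

so $\tilde\gamma$ is an MFE of $\tilde w$. By (6),

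$$
\|\Phi_w(\tilde\gamma)-\tilde\gamma\|=\|\Phi_w(\tilde\gamma)-\Phi_{\tilde w}(\tilde\gamma)\|\le(2+16C_0T)\epsilon. \tag{7}
$$

Take $n=\lfloor M/(14(d+1))\rfloor$ and apply properties 2 and 3. If this $n$ is zero, any MFE of a single class of $w$ will do, after enlarging $C$. ∎

**Remark 1.** If $C_0T\le\frac12$, every population has a unique MFE, and (7) puts the MFEs of $w$ and $\tilde w$ within $CM^{-3}$ of each other. For longer horizons, the theorem concerns one MFE of $\tilde w$, and there may be others. We make no claim about the time needed to find $\tilde w$.

### C. A Matching Lower Bound

Consider the classes

$$p(c)=\big(1,\tfrac15,0,\tfrac12,\tfrac12,\tfrac12,c,14\big).$$

Their first five entries are those of the simple sensors simulated in [1]. Let $c_0=c_0(K_{\max},T)$ be the constant of Lemma 3 below. Our lower bounds assume that

$$
\bar\beta\ge\tfrac12,\qquad \bar Q\ge14,\qquad \bar c\ge c_0+4. \tag{8}
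$$

A *hard population of order $n$* consists of the class $p(c_0)$ and the classes $p(c_0+2+i/n)$ for $1\le i\le n$, each with weight at least $1/(4n)$.

**Theorem 2.** *Assume (8). There is an integer $C_1$ such that the following holds for every $M\ge1$. Let $w$ be a hard population of order $C_1M$. Let $\tilde w$ be any population on $\mathcal P$ with at most $M$ classes, and let $\tilde\gamma$ be any MFE of $\tilde w$. Then*

$$\mathcal E_w(\tilde\gamma)\ge bM^{-3},\qquad \mathcal X_w(\tilde\gamma)\ge bM^{-6},$$

*and $\|\tilde\gamma-\gamma^*\|\ge bM^{-3}$ for every MFE $\gamma^*$ of $w$.*

*Proof.* When a class begins to accept information, the third derivative of the aggregate path acquires an atom. A single class may switch infinitely often, so counting atoms is not enough. The first lemma below shows that all but a few switches of any class are weak in total. The second shows that the hard classes switch strongly at separated times. We write $\boldsymbol\delta_t$ for the Dirac mass at $t$, and $O(1)\,dt$ for a measure with uniformly bounded density.

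**Lemma 2.** *Let $\gamma$ be regular, let $g_p=g_p[\gamma]$, and define on $(0,T)$*

$$\mu_p=\sum_{t:\,g_p(t)=0}|\dot g_p(t)|\,\boldsymbol\delta_t-\sum_{t:\,g_p(t)=1}|\dot g_p(t)|\,\boldsymbol\delta_t .$$

*For every $j\ge1$, there is a set $Z_p$ of at most $4j$ points outside which $|\mu_p|$ has mass at most $C/j$. Moreover, for every population $w$, the path $\hat\gamma=\Psi_w(\gamma)$ has $C^{1,1}$ norm at most $C$, and*

$$
D^3\hat\gamma=\sum_pw_p\,\hat m_p^S\,\big(R_p(\hat\gamma),L_p(\hat\gamma)\big)\,\mu_p+O(1)\,dt. \tag{9}
$$

*Proof.* See Appendix C. ∎

The functions $R$, $L$ and $\mathsf g$ are the same for all classes $p(c)$. We index these classes by $c$, and we let $\partial=R\,\partial_\Theta+L\,\partial_\eta$, taken with $u$ fixed.

**Lemma 3.** *There are $c_0$ and $b_0\in(0,\frac14)$, depending only on $K_{\max}$ and $T$, with the following property. For every $\ell$-Lipschitz forecast $\gamma$, the functions $g_c=g_{p(c)}[\gamma]$, $c\in[c_0,c_0+4]$, have zeros $\tau(c)\in(0,T)$ such that, with $W=[\tau(c_0+1),\tau(c_0+4)]$:*

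*(a) $\tau(c')-\tau(c)\ge b_0(c'-c)$ whenever $c<c'$;*

*(b) on $W$, we have $\dot g_c\ge b_0$ almost everywhere, $g_c\le\frac14$, and $g_{c_0}\ge b_0$;*

*(c) for every $\zeta\in X$ and every $t\in W$ with $g_{c_0}[\zeta](t)\le\frac12$, we have $\partial\mathsf g\big(u_{c_0}[\zeta](t),\zeta(t)\big)\le-1$.*

*Proof.* See Appendix D. ∎

Let $n=8jM$, where $j$ will be chosen below. Let $w$ be hard of order $n$, and put $\hat\gamma=\Psi_w(\tilde\gamma)$. Apply both lemmas to $\tilde\gamma$. Since $\hat m_p^S\ge e^{-\ell T}$, on the interior of $W$ we obtain

$$
D^3\hat\gamma=\sum_{c\ne c_0}a_c\,\big(R(\hat\gamma),L(\hat\gamma)\big)\,\boldsymbol\delta_{\tau(c)}+O(1)\,dt,\qquad a_c\ge b\,w_{p(c)}. \tag{10}
$$

We use the class $p(c_0)$ to detect these atoms. Let $\tilde g=g_{c_0}[\tilde\gamma]$ and $\hat g=g_{c_0}[\hat\gamma]$, with best responses $\tilde\alpha$ and $\hat\alpha$. We claim that

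$$
\|\tilde\alpha-\hat\alpha\|_2\ge bM^{-3}. \tag{11}
$$

Both controls are uniformly Lipschitz, so (11) holds if they differ by more than $b_0/2$ at some time. Otherwise, Lemma 3(b) shows that both take values in $(0,\frac12)$ on $W$. Hence $\tilde\alpha=\tilde g$ and $\hat\alpha=\hat g$ on $W$.

Let $\zeta$ be either $\tilde\gamma$ or $\hat\gamma$, with corresponding $u$ and $g$. All three functions are bounded in $C^{1,1}$. On $W$, equation (1) expresses $\dot u$ as a polynomial in $(u,\zeta,g)$, so $\dot u$ is also bounded in $C^{1,1}$ there. Differentiating $\dot g=\nabla_z\mathsf g\cdot\dot\zeta+\nabla_u\mathsf g\cdot\dot u$ twice gives

$$
D^3g=\nabla_z\mathsf g\cdot D^3\zeta+O(1)\,dt\quad\text{on the interior of }W. \tag{12}
$$

Put $\tau_i=\tau(c_0+2+i/n)$. By (10), (12) and Lemma 3(c),

$$
-D^3\hat g\ \ge\ \frac bn\sum_{i=1}^n\boldsymbol\delta_{\tau_i}-C\,dt. \tag{13}
$$

On the other hand, $\tilde\gamma=\Psi_{\tilde w}(\tilde\gamma)$. Thus (9) and (12) give

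$$
|D^3\tilde g|\le C\sum_p\tilde w_p|\mu_p|+C\,dt. \tag{14}
$$

Let $h=\theta/n$ with $0<\theta<b_0/2$. By Lemma 3(a), the intervals $(\tau_i-h,\tau_i+h)$ are disjoint and lie in $W$. The sets $Z_p$ for $p\in\operatorname{supp}\tilde w$ contain at most $4jM=n/2$ points in total. Hence at least $n/2$ of the intervals avoid them. Call these intervals *good*.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ supported in $(-1,1)$ with $\chi(0)=1$. Let $\chi_*(t)$ be the sum of $\chi((t-\tau_i)/h)$ over the good intervals. By (13), (14) and Lemma 2,

$$
\int\chi_*\,dD^3(\tilde g-\hat g)\ \ge\ \frac b2-\frac Cj-C\theta ,
$$

where $b$ and $C$ do not depend on $j$ or $\theta$. Choose $j$ large and $\theta$ small so that the right side is at least $b/4$. After three integrations by parts, the left side is at most $Ch^{-3}\int_W|\tilde g-\hat g|$. The Cauchy–Schwarz inequality now proves (11), with $C_1=8j$.

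By (11) and property 3,

$$bM^{-6}\le\mathcal X_w(\tilde\gamma)\le C\,\mathcal E_w(\tilde\gamma)^2.$$

Finally, for any MFE $\gamma^*$ of $w$, properties 1 and 2 give $\mathcal E_w(\tilde\gamma)\le C\|\tilde\gamma-\gamma^*\|$. ∎

Heterogeneous epidemic dynamics alone do not produce such a lower bound. Let $\gamma^w$ be the path of the baseline of [1], that is, the solution of (3) with every control equal to one.

**Proposition 2.** *For every $w$ and $M\ge1$, there is a population $\tilde w$ on at most $M$ classes of $w$ with $\|\gamma^{\tilde w}-\gamma^w\|\le Ce^{-bM}$.*

*Proof.* See Appendix E. ∎

### D. Length of the Initial Broadcast

The fusion center need not describe classes at all. An *$\epsilon$-broadcast scheme* assigns a message to each population $w$ and a forecast $\gamma\in X$ to each message, so that always $\mathcal E_w(\gamma)\le\epsilon$. Let $\operatorname{bits}(\epsilon)$ be the least number of bits that suffices for all populations.

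**Theorem 3.** *For all small $\epsilon$, we have $\operatorname{bits}(\epsilon)\le C\epsilon^{-1/3}$. Under (8), we also have $\operatorname{bits}(\epsilon)\ge b\epsilon^{-1/3}$.*

*Proof.* Birman and Solomjak [9] proved that the unit ball of the Sobolev space $W^{3,1}(0,T)$ can be covered by $2^{O(\epsilon^{-1/3})}$ supremum-norm balls of radius $\epsilon$. By mollification, the same holds for bounded subsets of $BV^3$, and hence for the set of all MFEs. The fusion center names a ball containing an MFE of $w$, and the nodes use the clipped center of that ball. By properties 1 and 2, the error is at most $C\epsilon$. Rescaling $\epsilon$ proves the upper bound.

For the lower bound and $\sigma\in\{0,1\}^n$, let $w^\sigma$ give weight $1/n$ to each of the classes

$$p\Big(c_0+2+\frac{2i-\sigma_i}{2n}\Big),\qquad 1\le i\le n.$$

Suppose that one forecast $\gamma$ has error at most $\epsilon$ for two distinct populations $w,w'$ of this form. By properties 1 and 2, the regular forecast $\gamma'=\Phi_w^3(\gamma)$ is within $C\epsilon$ of $\gamma$ and has error at most $C\epsilon$ for both. Hence the first coordinate $f$ of $\Psi_w(\gamma')-\Psi_{w'}(\gamma')$ satisfies $\|f\|\le C\epsilon$.

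Apply Lemmas 2 and 3 to $\gamma'$. Then (10) holds for both populations, with the same function $\tau$. Choose a class $p(c)$ present in $w$ and absent from $w'$. For $h=\theta/n$ with $\theta$ small, the only atom of $D^3f$ within distance $h$ of $\tau(c)$ is at $\tau(c)$. Its mass is at least $b/n$, because $R\ge\frac15$. Therefore

$$
\frac bn-Ch\ \le\ \int\chi\Big(\frac{t-\tau(c)}h\Big)\,dD^3f\ \le\ Ch^{-2}\|f\|.
$$

For small fixed $\theta$, this forces $\epsilon\ge bn^{-3}$. Thus, whenever $\epsilon<bn^{-3}$, all $2^n$ populations need different messages. ∎

## IV. On the Number of Classes in the Finite IoBT Case

### A. Game Formulation

Consider $N$ nodes with classes $p_1,\dots,p_N\in\mathcal P$, which may all be different. Node $i$ has state $X_i(t)$ and link weight $\omega_i=k_i/\sum_jk_j\le K_{\max}/N$. These weights define a population $w$. Rates and costs are evaluated at

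$$\gamma^N(t)=\sum_i\omega_i\big(\mathbf 1\{X_i(t)=I\},\ \mathbf 1\{X_i(t)=S\}\big).$$

This is the finite game of [1], with the aggregates taken over all nodes and normalized by the total degree.

Suppose that each node $i$ plays $\alpha_{p_i}[\gamma]$ for a common forecast $\gamma$. Let $\Delta_i$ be the most that node $i$ can save by switching to any strategy that observes the past of the whole network. Define

$$\Delta^N(\gamma)=\max_i\Delta_i,\qquad V^N(\gamma)=\sup_t\mathbb E|\gamma^N(t)-\gamma(t)|^2.$$

These quantities describe the network when its nodes run the mean-field strategies, as [1] proposes for deployment. Theorem 1 of [1] concerns the exact equilibrium of the finite game, which we do not study.

### B. Conditions for an Error of Order $1/N$

**Theorem 4.** *Let $N,M\ge1$.*

*(a) For every $N$-node network, some population with at most $M$ classes has an MFE $\tilde\gamma$ with*

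$$\max\{\Delta^N(\tilde\gamma),V^N(\tilde\gamma)\}\le C\big(M^{-6}+N^{-1}\big).$$

*(b) Under (8), there is an $N$-node network such that every MFE $\tilde\gamma$ of every population on $\mathcal P$ with at most $M$ classes satisfies*

$$\min\{\Delta^N(\tilde\gamma),V^N(\tilde\gamma)\}\ge bM^{-6}-CN^{-1}.$$

*Proof.* We transfer the mean-field bounds by the following lemma. Its first estimate is of a standard kind; see [13] for mean-field approximations of fully heterogeneous systems.

**Lemma 4.** *Let $\gamma\in X$ and $\hat\gamma=\Psi_w(\gamma)$. Then $\sup_t\mathbb E|\gamma^N(t)-\hat\gamma(t)|^2\le C/N$, and for every node $i$,*

$$b\|\alpha_{p_i}[\gamma]-\alpha_{p_i}[\hat\gamma]\|_2^2-\frac CN\ \le\ \Delta_i\ \le\ C\,\mathcal E_w(\gamma)^2+\frac CN .$$

*Proof.* See Appendix F. ∎

The first estimate implies

$$\tfrac12\mathcal E_w(\gamma)^2-C/N\le V^N(\gamma)\le2\mathcal E_w(\gamma)^2+C/N.$$

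Part (a) now follows from Theorem 1.

For part (b), let $n=C_1M$. If $N\le n$, the claimed bound is negative once $C$ is large enough. Otherwise, divide the nodes as evenly as possible among the $n+1$ hard classes. Each class gets weight at least $1/(2n+2)\ge1/(4n)$, so Theorem 2 and (11) apply. ∎

Under (8), therefore, order $N^{1/6}$ classes are necessary in the worst case and always sufficient for either error to be $O(1/N)$.

## V. Conclusion

We have found the worst-case accuracy of $M$-class descriptions of the IoBT misinformation game, for bounded parameter sets satisfying (8). On every fixed horizon, the forecast error has order $M^{-3}$ and the exploitability has order $M^{-6}$. The same mechanism fixes the length of the initial broadcast and the number of classes needed by a finite network. The limit comes from the times at which different nodes stop doubting everything they receive. We have not optimized the constants or their dependence on the horizon and the maximum degree.

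## Appendix A: Proof of Proposition 1

The running costs are bounded, so $u$ is bounded and, by (1), Lipschitz in time. Exit rates are at most $\ell$. Hence every state probability is $\ell$-Lipschitz, and $m^S\ge e^{-\ell T}$.

**1)** The right side of (1) is Lipschitz in $(u,\gamma)$ on bounded sets. Gronwall's inequality gives $\|u_p[\gamma]-u_p[\zeta]\|\le C\|\gamma-\zeta\|_1$. By (2),

$$|g_p[\gamma](t)-g_p[\zeta](t)|\le C\big(|\gamma(t)-\zeta(t)|+\|\gamma-\zeta\|_1\big),$$

which proves the first claim. The two forward solutions satisfy $|\dot m-\dot m'|\le C(|m-m'|+\|\gamma-\zeta\|)$ and have the same initial value. Gronwall's inequality gives the second claim.

**2)** The equations for $m_p$ and $\hat m_p$ use the same control. Thus

$$|\hat\gamma(t)-\Phi_w(\gamma)(t)|\le C\int_0^t|\hat\gamma-\gamma|\,ds.$$

The lower bound follows from the triangle inequality, and the upper bound from Gronwall's inequality.

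**3)** Put $g=g_p[\zeta]$, $g'=g_p[\gamma]$, $\alpha=\operatorname{clip}g$ and $\alpha'=\operatorname{clip}g'$. Let $m$ be the law of a node using $\alpha'$ along $\zeta$. Differentiating $m\,u_p[\zeta]$ gives

$$r_p(\gamma,\zeta)=\int_0^Tm^SA_p(\zeta)^2\big[(\alpha'-g)^2-(\alpha-g)^2\big]dt.$$

Since $\alpha$ is the projection of $g$ onto $[0,1]$, the bracket is at least $(\alpha'-\alpha)^2$. Since $(\alpha'-g')^2\le(\alpha-g')^2$, it is at most $2(\alpha'-\alpha)(g'-g)\le2(g'-g)^2$. Now use property 1.

**4)** If $\gamma$ is Lipschitz, then so are $g$ and $\alpha$. The derivatives $\dot u$ and $\dot m$ are polynomials in $(u,m,\gamma,\alpha)$, so they are Lipschitz too.

Next, clipping preserves boundedness in $BV^2$. This is known [12], and in one dimension the proof is short. Write $f=f_1-f_2$, with $f_1,f_2$ convex and with Lipschitz constants at most $C\|f\|_{BV^2}$. Then $f_+=\max(f_1,f_2)-f_2$ has the same form. The second derivative of a convex function has mass at most twice its Lipschitz constant, which bounds $f_+$ in $BV^2$.

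If $\gamma$ is bounded in $BV^2$, then so are $u$ and $m$, hence $g$, and hence $\alpha$. Therefore $\dot u$ and $\dot m$ are bounded in $BV^2$. ∎

## Appendix B: Proof of Lemma 1

We first record an elementary fact. Suppose that a scalar $f\in BV^3$ has three distinct zeros in a closed interval $J$ with interior $J^\circ$. Then

$$
|\ddot f|\le|D^3f|(J^\circ)\ \text{ a.e. on }J,\qquad |f|\le|J|^2\,|D^3f|(J^\circ)\ \text{ on }J. \tag{15}
$$

Indeed, $\dot f$ has two zeros by Rolle's theorem, so $\ddot f$ has mean zero between them. The essential oscillation of $\ddot f$ on $J^\circ$ is at most $|D^3f|(J^\circ)$. This gives the first bound, and two integrations give the second.

Let $\rho_p$ be the sum of the measures $|D^3f_p|$ over the two coordinates, and let $\rho=\sum_pw_p\rho_p$. The mass of $\rho$ is at most $2K$. Cut $[0,T]$ at the multiples of $T/n$, and also at the first times at which $\rho((0,t])$ reaches $2Ki/n$, for $1\le i<n$. This produces at most $2n-1$ intervals $J$, each satisfying

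$$|J|\le T/n,\qquad \rho(J^\circ)\le2K/n.$$

For each class and each interval, list seven numbers: both coordinates of $f_p$ at the endpoints and midpoint of $J$, and $\rho_p(J^\circ)$. By Carathéodory's theorem, some population $w'$ on at most $7(2n-1)+1$ classes of $w$ has the same averages of all these numbers as $w$.

Each coordinate of $\sum_p(w'_p-w_p)f_p$ then has three zeros in each $J$. Its third derivative has variation on $J^\circ$ at most

$$\sum_p(w'_p+w_p)\rho_p(J^\circ)\le4K/n.$$

By (15), it is bounded by $4KT^2n^{-3}$. ∎

## Appendix C: Proof of Lemma 2

Let $g$ be either $g_p$ or $g_p-1$. It is bounded in $BV^3$. Split $[0,T]$ into $j$ equal closed intervals. If an interval contains at most two zeros of $g$, put those zeros in $Z_p$.

Any other interval $J$ contains three zeros, so (15) gives $|\ddot g|\le V_J:=|D^3g|(J^\circ)$ there. For zeros $t<t'$ in $J$, Rolle's theorem then yields

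$$|\dot g(t)|+|\dot g(t')|\le V_J(t'-t).$$

Sum this over consecutive members of any finite set of at least two zeros in $J$, and take the supremum over such sets. We obtain

$$\sum_{t\in J:\,g(t)=0}|\dot g(t)|\le V_JT/j.$$

Summing over $J$ and over both choices of $g$ proves the first claim.

In particular, the slopes at the zeros are summable. We may therefore differentiate $\frac d{dt}g_+=\dot g\,\mathbf 1\{g>0\}$ separately on each component of $\{g>0\}$ and add the results. A zero with nonzero slope bounds exactly one component, so

$$D^2g_+=\mathbf 1\{g>0\}\,\ddot g\,dt+\sum_{t:\,g(t)=0}|\dot g(t)|\,\boldsymbol\delta_t .$$

Hence $D^2\alpha_p=\mu_p+O(1)\,dt$, where $\alpha_p=\alpha_p[\gamma]$.

The functions $\hat m_p$, $\hat\gamma$ and $\alpha_p$ are uniformly Lipschitz. By (3), $\hat m_p$ and $\hat\gamma$ are therefore bounded in $C^{1,1}$. Reading off the rates gives

$$\frac d{dt}(\hat m_p^I,\hat m_p^S)=\alpha_p\phi_p+\psi_p,\qquad \phi_p=\hat m_p^S\big(R_p(\hat\gamma),L_p(\hat\gamma)\big),$$

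where $\psi_p$ is a polynomial in $(\hat m_p,\hat\gamma)$. Both $\phi_p$ and $\psi_p$ are bounded in $C^{1,1}$. Differentiating twice and averaging over $p$ gives (9). ∎

## Appendix D: Proof of Lemma 3

In this appendix, the constants in $O(\cdot)$ depend only on $K_{\max}$, and $c_0$ is taken large.

For the classes $p(c)$, we have $R=0.2+\Theta$, $L=0.8(1-\Theta)$ and

$$A=B=\tfrac12\big[L(\eta+4)+0.2\eta-\Theta+2.8\big]\in[0.9,\,3.5].$$

Moreover,

$$
2\,\partial A=-R(0.8\eta+4.2)+L(L+0.2)\le-0.84+0.8<0. \tag{16}
$$

Equation (2) reads

$$
\mathsf g=\frac{14}A-1-Hu^I+e,\qquad H=\frac R{2A^2}\in\Big[\frac1{125},\frac34\Big],\qquad e=\frac{Ru^E+L(u^L-u^S)}{2A^2}.
$$

Write $s=T-t$, and restrict attention to $s\le s_0:=4000/c_0<T$. The running cost is at most $2c_0$, so $0\le u\le8000$ on this range. By (1), along any path,

$$
\dot u^S,\ \dot u^E,\ \dot u^L,\ \dot u^I+c=O(1),\qquad\text{and so}\qquad e,\ \partial e=O(s_0). \tag{17}
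$$

For an $\ell$-Lipschitz forecast, it follows that

$$
\dot g_c=cH+O(1)\in[c_0/200,\ c_0]. \tag{18}
$$

Also $g_c(T)=14/A-1\in[3,15]$, so $g_c(T-s_0)\le15-20<0$. Thus $g_c$ has exactly one zero $\tau(c)$ on this range, and $T-\tau(c)\ge3/c_0$.

Now let $c<c'$. The right side of (1) is Lipschitz in $u$ with an absolute constant, and $c$ enters only as an additive term in row $I$. Hence $u_{c'}-u_c$ equals $(c'-c)(s+O(s^2))$ in coordinate $I$ and $(c'-c)\,O(s^2)$ in the other coordinates. Since $\mathsf g$ is affine in $u$,

$$
g_c-g_{c'}=(c'-c)\,s\,(H+O(s))\in\big[(c'-c)s/200,\ (c'-c)s\big]. \tag{19}
$$

In particular, $g_c(\tau(c'))\ge3(c'-c)/(200c_0)$. Together with (18), this proves (a) with $b_0=3/(200c_0^2)$. It also gives $g_{c_0}\ge b_0$ on $W$. Since $g_{c_0+4}\le0$ on $W$, equation (19) gives $g_c\le4s_0\le\frac14$ there. With (18), this proves (b).

For (c), use (17) to ensure that $|e|,|\partial e|\le\frac12$. Put $y=Hu^I$. If $\mathsf g\le\frac12$, then

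$$y=\frac{14}A-1-\mathsf g+e\ \ge\ \frac{14}A-2\ \ge\ \frac7A\ \ge\ 2.$$

Since $\partial R=R$, we have $\partial H=H(1-2\,\partial A/A)$. By (16),

$$\partial\mathsf g=-y+\frac{\partial A}A\Big(2y-\frac{14}A\Big)+\partial e\le-2+\frac12\le-1.\qquad\blacksquare$$

## Appendix E: Proof of Proposition 2

With all controls equal to one, (3) is an autonomous polynomial system for the vectors $\hat m_p$. Consider complex states whose coordinates all have modulus at most two. On this set, the vector field is bounded and Lipschitz in the maximum norm, with constants independent of $w$, because $\hat\gamma$ is a convex combination.

By Picard iteration, the solution extends holomorphically to a disc of radius $b$ around each $t\in[0,T]$, and it is bounded by two there. Bernstein's approximation theorem states that a function bounded and holomorphic on a fixed neighborhood of an interval is within $Ce^{-bn}$, on that interval, of a polynomial of degree at most $n$.

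Apply this to $(\hat m_p^I,\hat m_p^S)$, and match the $2n+2$ polynomial coefficients by Carathéodory's theorem. We obtain $\tilde w$ on at most $2n+3$ classes with

$$\Big\|\sum_p\tilde w_p(\hat m_p^I,\hat m_p^S)-\gamma^w\Big\|\le Ce^{-bn}.$$

The Gronwall argument for property 2, with the controls fixed at one, gives $\|\gamma^{\tilde w}-\gamma^w\|\le Ce^{-bn}$. Take $n=\lfloor(M-3)/2\rfloor$. The cases $M<3$ follow by enlarging $C$. ∎

## Appendix F: Proof of Lemma 4

*The aggregate path.* Let $Y_j$ be the indicator row vector of the state of node $j$. Abbreviate $G_j(z)=G_{p_j}(z,\alpha_{p_j}[\gamma])$, and let $P_j(s,t)$ be the transition matrices generated by $G_j(\hat\gamma)$. Variation of constants gives

$$
Y_j(t)-\hat m_{p_j}(t)=\int_0^tY_j\big(G_j(\gamma^N)-G_j(\hat\gamma)\big)P_j(s,t)\,ds+\int_0^td\mathcal M_j(s)\,P_j(s,t).
$$

The martingales $\mathcal M_j$ have bounded jumps and bounded jump rates. They are orthogonal, because no two nodes jump together. Multiplying by $\omega_j$ and summing, we obtain

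$$\mathbb E|\gamma^N(t)-\hat\gamma(t)|^2\le C\sum_j\omega_j^2+C\int_0^t\mathbb E|\gamma^N-\hat\gamma|^2ds.$$

Since $\sum_j\omega_j^2\le K_{\max}/N$, Gronwall's inequality proves the first claim.

*Removing one node's influence.* Give each node and each possible transition an independent unit-intensity Poisson process on $[0,T]\times[0,\ell]$. The transition occurs at a point of this process if the node is in the starting state and the second coordinate is below the current rate.

Fix a node $i$, and let $\zeta$ be the aggregate path obtained when that node is frozen in $S$. Then $\zeta$ is independent of the Poisson processes of node $i$. The preceding argument, with one extra term of size $\omega_i$, gives

$$
\sup_t\mathbb E|\zeta(t)-\hat\gamma(t)|^2\le C/N. \tag{20}
$$

Now let node $i$ use an arbitrary strategy, and let $a_t$ be the resulting control process. For $j\ne i$, let $\pi_j(t)$ be the probability that node $j$ has differed between the true and frozen systems by time $t$. The rates are Lipschitz, so

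$$\pi_j(t)\le C\int_0^t\mathbb E|\gamma^N-\zeta|\,ds,\qquad \mathbb E|\gamma^N(t)-\zeta(t)|\le\omega_i+\sum_{j\ne i}\omega_j\pi_j(t).$$

Gronwall's inequality gives $\mathbb E|\gamma^N(t)-\zeta(t)|\le C/N$, whatever the strategy.

Run a copy of node $i$ with its own Poisson processes and the same control process $a_t$, but along $\zeta$. The copy differs from the true node with probability at most $C/N$, and their expected costs differ by at most $C/N$.

*The gain from deviating.* Write $p=p_i$, and condition on the Poisson processes of the other nodes. Then $\zeta$ is a fixed path and $a_t$ is a nonanticipating control for the copy. By (1) and Dynkin's formula, the conditional cost of the copy is at least $u_p^S[\zeta](0)$. Hence every strategy costs node $i$ at least $\mathbb E\,u_p^S[\zeta](0)-C/N$.

For a deterministic control $a$, the conditional cost of the copy is $J_p(a;\zeta)$. By property 3 and (20), we have $\mathbb E\,r_p(\hat\gamma,\zeta)\le C/N$. The control $\alpha_p[\hat\gamma]$ therefore attains the preceding lower bound up to $C/N$. It follows that

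$$\big|\Delta_i-\mathbb E\,r_p(\gamma,\zeta)\big|\le C/N.$$

Finally, properties 1 and 3, together with (20), give

$$b\|\alpha_p[\gamma]-\alpha_p[\hat\gamma]\|_2^2-\frac CN\le\mathbb E\,r_p(\gamma,\zeta)\le C\|\gamma-\hat\gamma\|^2+\frac CN.\qquad\blacksquare$$

## References

[1] N. Abuzainab and W. Saad, "A multiclass mean-field game for thwarting misinformation spread in the Internet of Battlefield Things (IoBT)," arXiv:1802.06887, 2018.

[2] C. Kyriakopoulos, G. Grossmann, V. Wolf, and L. Bortolussi, "Lumping of degree-based mean field and pair approximation equations for multi-state contact processes," arXiv:1706.06964, 2017.

[3] L. Bremaud, O. Giraud, and D. Ullmo, "Mean-field game approach to epidemic propagation on networks," arXiv:2501.14601, 2025.

[4] P. Jacquot, C. Wan, O. Beaude, and N. Oudjane, "Efficient estimation of equilibria in large aggregative games with coupling constraints," arXiv:1911.10571, 2019.

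[5] P. Jacquot and C. Wan, "Nonatomic aggregative games with infinitely many types," arXiv:1906.01986, 2019.

[6] R. Cont and A. Hu, "Homogenization and mean-field approximation for multi-player games," arXiv:2502.12389, 2025, revised 2026.

[7] K. Sun, J. Li, X. Chen, M. Chen, and M. Guo, "Heterogeneous mean field game framework for LEO satellite-assisted V2X networks," arXiv:2604.00621, 2026.

[8] C. Litterer and T. Lyons, "High order recombination and an application to cubature on Wiener space," *Annals of Applied Probability*, vol. 22, 2012.

[9] M. Š. Birman and M. Z. Solomjak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mathematics of the USSR-Sbornik*, vol. 2, 1967.

[10] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Mathematical Journal*, vol. 8, 1941.

[11] R. A. DeVore, "Nonlinear approximation," *Acta Numerica*, vol. 7, 1998.

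[12] G. Savaré, "On the regularity of the positive part of functions," *Nonlinear Analysis*, vol. 27, 1996.

[13] S. Allmeier and N. Gast, "Mean field and refined mean field approximations for heterogeneous systems: It works!," *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, vol. 6, 2022.
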